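# One Observation per Subject in a Mixed Stochastic Differential Model with Two Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ independent stationary diffusions with known coefficients and two random effects entering the drift linearly. The bivariate density of the effects has compact support and Nikolskii regularity $(\beta_1,\beta_2)$. We ask what is lost when only the initial value of each trajectory is recorded. First, after an arbitrarily small random $C^q$ perturbation of one drift function, the model is almost surely such that these $N$ real numbers give an estimator with mean integrated squared error $O((\log N/\log\log N)^{-2\min(\beta_1,\beta_2)})$. Under a boundedness assumption on the coefficients, this rate is minimax, and it remains so when the whole trajectories are observed up to time $(\log N)^{1-\varepsilon}$. Secondly, under the same assumption, smoothness of the drift is an obstacle. Among models whose invariant laws are generated by a Gevrey curve of order $s>1$, the best exponent of $1/\log N$ attainable from the initial values is exactly $\min(s\bar\beta,2\beta_1,2\beta_2)$, where $\bar\beta$ is the harmonic mean. In the isotropic case the transition occurs at $s=2$.

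**AMS Subject Classification** 62G07, 62M05, 62C20, 60J60

**Keywords** Density estimation, Gevrey classes, invariant distribution, minimax rates, mixed-effects models, stochastic differential equations.

## 1. Introduction

Stochastic differential equations with random effects describe a population of subjects who share the same dynamics up to a few individual parameters. The density of these parameters has been estimated nonparametrically by Comte *et al.* (2013) for one effect and by Dion and Genon-Catalot (2015) for two; see Delattre (2020) for a survey. In the bidimensional case the model is

$$dX_j(t)={}^tb(X_j(t))\phi_j\,dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=\gamma_j,\qquad j=1,\dots,N,\tag{1}$$

where $b={}^t(b_1,b_2)$ and $\sigma$ are known and $\phi_j\in\mathbb R^2$ has unknown density $f$. Dion and Genon-Catalot estimate each $\phi_j$ from a path on $[0,T]$ and then smooth the estimates. They reach the usual bivariate rate when $T$ grows like a power of $N$.

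They assume that, given $\phi_j$, the initial value $\gamma_j$ follows the invariant distribution. This assumption serves to control time averages, but it also makes $\gamma_j$ informative about $\phi_j$. This raises a question: *can the bivariate density $f$ be estimated from $\gamma_1,\dots,\gamma_N$ alone, and how much do the trajectories add?*

One expects a negative answer, since a function of two variables has to be recovered from a distribution on the line. In the Ornstein-Uhlenbeck model it is indeed impossible. We show that this model is exceptional.

- In any model where $b_1$ is not identically zero on the state space, almost every small perturbation of $b_2$, of a kind described below, makes $f$ estimable from the initial values at rate $(\log N/\log\log N)^{-2\min(\beta_1,\beta_2)}$ (Theorem 3). Under a boundedness assumption, trajectories of any fixed length do not improve this rate (Corollary 5).
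- Under the same assumption, if the drift is very smooth, the initial values are strictly worse. We find the best exponent in each Gevrey class of order $s>1$, and the order at which it reaches the exponent of the trajectories (Theorems 7 and 8).

The law of $\gamma_j$ is a mixture of a two-parameter exponential family, so the closest earlier work concerns such mixtures. Identifiability can fail for the normal and gamma families (see Teicher, 1963). Bruni and Koch (1985) and Nguyen and Nguyen (2026) restore it for normal mixtures by restricting the mixing law, and Ho and Nguyen (2015) obtain rates for finite mixtures. Le *et al.* (2026) relate non-identifiability to differential equations in the parameter. They also exhibit an identifiable family, with sufficient statistic $(x,e^{x^2})$. Gaillac and Gautier (2021) use sets of uniqueness of Fourier transforms in random coefficient models. We know of no earlier result relating the minimax rate for a bivariate mixing density to the smoothness of the sufficient statistic.

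Some of our tools have well-known origins. Minimum distance estimation of a mixing law goes back to Deely and Kruse (1968). The scale $\log N/\log\log N$ is familiar for compactly supported mixing densities (Hengartner, 1997; Meister, 2007), and Proposition 4 is the usual moment matching argument. Our notion of a typical drift follows Hunt *et al.* (1992). Theorems 7 and 8 were suggested by pluripotential theory: Coman *et al.* (2005) show that Gevrey graphs of small order are pluripolar, while Diederich and Fornæss (1982) construct a smooth curve which is not. No result of these two papers is used.

Section 2 sets out the assumptions. Section 3 defines the estimator and treats typical drifts, and Section 4 treats smooth drifts. Section 5 contains some remarks. The proofs are in Section 6.

## 2. Notation and assumptions

### 2.1. General assumptions on the model

The pairs $(\phi_j,\gamma_j)$ are i.i.d. and independent of the independent Wiener processes $W_j$. We keep the first three assumptions of Dion and Genon-Catalot (2015).

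**(A1)** $b_1,b_2$ are Lipschitz and $\sigma$ is Hölder with exponent in $[1/2,1]$.

**(A2)** $\sigma^2>0$ on an interval $(l,r)$. For some $x_0\in(l,r)$, set
$$B(x):=2\int_{x_0}^x\frac{b(u)}{\sigma^2(u)}\,du\in\mathbb R^2 .$$
For all $\varphi$ in an open set $\Phi\subset\mathbb R^2$, the function $e^{-\varphi\cdot B}$ is integrable neither at $l$ nor at $r$, and $M(\varphi):=\int_l^r e^{\varphi\cdot B}\sigma^{-2}<\infty$.

**(A3)** $\phi_j$ has density $f$ on $\Phi$. Given $\phi_j=\varphi$, the variable $\gamma_j$ has the invariant density
$$\pi_\varphi(x)=\frac{e^{\varphi\cdot B(x)}}{\sigma^2(x)M(\varphi)},\qquad x\in(l,r).$$

The function $M$ is smooth and positive on $\Phi$, and $\pi_\varphi$ does not depend on $x_0$. By stationarity, our results on $\gamma_j$ apply to one observation per subject at any fixed time.

### 2.2. Key examples

**Example [1].** The Ornstein-Uhlenbeck model (O-U) has $b(x)={}^t(1,-x)$, constant $\sigma$ and $\Phi=\mathbb R\times(0,\infty)$. The curve $B(x)=\sigma^{-2}(2x,-x^2)$ is a parabola.

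**Example [2].** The Cox-Ingersoll-Ross model (C-I-R) has the same $b$, with $\sigma(x)=\sigma\sqrt{x^+}$ and $\Phi=(\sigma^2/2,\infty)\times(0,\infty)$.

**Example [3].** Let $\psi:[-\pi/2,\pi/2]\to\mathbb R^2$ have a Lipschitz derivative, with $\psi(0)=0$. Set
$$\sigma(x)=\sqrt{1+x^2},\qquad b(x)=\tfrac12\psi'(\arctan x).$$
Then (A1)-(A2) hold with $(l,r)=\mathbb R$ and $\Phi=\mathbb R^2$, and $B(x)=\psi(\arctan x)$.

### 2.3. Specific assumptions and notations for estimation

We fix a compact rectangle $\mathcal K\subset\Phi$ with non-empty interior and sides parallel to the axes. Let $\tau\ge1$ be such that $\mathcal K\subset[-\tau,\tau]^2$. The $L^2(\mathbb R^2)$-norm is denoted $\|\cdot\|$.

Let $\beta=(\beta_1,\beta_2)\in(0,\infty)^2$, and let $m_i$ be the largest integer strictly below $\beta_i$. The Nikolskii ball $\mathcal N(\beta,R)$ consists of the functions such that, for $i=1,2$ and $y\in\mathbb R$,
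$$\|\partial_i^{m_i}f\|\le R,\qquad \|\partial_i^{m_i}f(\cdot+ye_i)-\partial_i^{m_i}f\|\le R|y|^{\beta_i-m_i}.$$
Let $\mathcal D$ be the set of densities in $\mathcal N(\beta,R)$ supported in $\mathcal K$. We take $R$ large enough for $\mathcal N(\beta,R/2)$ to contain a smooth density $f_0$ supported in $\mathcal K$. We set
$$\beta_*=\min(\beta_1,\beta_2),\qquad \frac1{\bar\beta}=\frac1{2\beta_1}+\frac1{2\beta_2},\qquad \mathcal R_N(T)=\inf_{\widehat f}\sup_{f\in\mathcal D}\mathbb E\|\widehat f-f\|^2 .$$
The infimum is over estimators based on $(X_j(t),0\le t\le T)_{j\le N}$. In particular, $\mathcal R_N(0)$ is the minimax risk from the initial values.

The lower bounds use one of the following assumptions.

**(A4)** $B$ and $b/\sigma$ are bounded on $(l,r)$.

**(A4')** For some $c>0$, $\sup_{\varphi\in\mathcal K}\int_l^r\exp(c|b|^2/\sigma^2)\,\pi_\varphi<\infty$.

Example [3] satisfies (A4) and Example [1] satisfies (A4'). Under (A4), assumption (A2) holds for every $\varphi\in\mathbb R^2$, and $\int_l^r\sigma^{-2}<\infty$.

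The letters $c,C$ denote positive constants which may change from line to line. They may depend on the model, $\mathcal K$, $\beta$ and $R$, but never on $N$.

## 3. Nonparametric estimation from the initial values

### 3.1. Definition of the estimator

For a probability $\mu$ on $\mathcal K$, define the entire function
$$F_\mu(z)=\int e^{z\cdot\varphi}\,\frac{\mu(d\varphi)}{M(\varphi)},\qquad z\in\mathbb C^2 .$$
If $\phi_j\sim\mu$, then $\gamma_j$ has density $F_\mu(B(x))/\sigma^2(x)$. Let $H_\mu$ be the corresponding distribution function. Thus the data give access to $F_\mu$ along the real curve $B$, whereas Fourier inversion needs it on $\mathrm i\mathbb R^2$.

Let $\widehat H_N$ be the empirical distribution function of the $\gamma_j$'s. Let $\widehat\mu$ minimize $\|H_\mu-\widehat H_N\|_\infty$ up to $1/N$. A measurable choice is obtained by searching a countable weakly dense set of probabilities on $\mathcal K$. For cut-offs $k_1,k_2$, we set
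$$\widehat f(\varphi)=\mathbf 1_{\mathcal K}(\varphi)\frac{M(\varphi)}{4\pi^2}\int_{|\xi_1|\le k_1,\,|\xi_2|\le k_2}e^{-\mathrm i\xi\cdot\varphi}F_{\widehat\mu}(\mathrm i\xi)\,d\xi.\tag{2}$$

Let $\mathcal E$ be the set of functions $F(z)=\int e^{z\cdot\varphi}\nu(d\varphi)$, where $\nu$ is a real measure on $\mathcal K$ of total variation at most $1$. They satisfy
$$|F(z)|\le \exp\big(\tau|\operatorname{Re}z_1|+\tau|\operatorname{Re}z_2|\big).\tag{3}$$

**Definition 1.** *Let $k_i(L)\le L$ tend to infinity with $L$, for $i=1,2$. The model is $(k_1,k_2)$-stable if there is a compact interval $I\subset(l,r)$ with the following property. For every $A>0$ and all $L$ large enough, each $F\in\mathcal E$ with $\sup_I|F\circ B|\le e^{-L}$ satisfies*
$$|F(\mathrm i\xi)|\le L^{-A}\quad\text{for }|\xi_1|\le k_1(L),\ |\xi_2|\le k_2(L).$$

**Proposition 2.** *Assume (A1)-(A3) and that the model is $(k_1,k_2)$-stable. Take $k_i=k_i(\frac19\log N)$ in (2). Then, for $N$ large enough,*
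$$\sup_{f\in\mathcal D}\mathbb E\|\widehat f-f\|^2\le C\big(k_1^{-2\beta_1}+k_2^{-2\beta_2}\big).$$

### 3.2. Main result

Let $I=[x_0,x_0+\ell]\subset(l,r)$, $\ell>0$, be an interval on which $b_1$ does not vanish. Fix an integer $q\ge1$, an amplitude $\lambda>0$, and a non-negative, non-zero $\chi\in C_c^\infty((0,1))$. For i.i.d. variables $\zeta_{n,j}$, uniform on $[-1,1]$, set
$$b^\zeta={}^t(b_1,\ b_2+\lambda Z),\qquad Z(x)=\sum_{n\ge0}\sum_{j=1}^{2^n}\zeta_{n,j}\,2^{-n(q+1)}\chi\Big(2^n\frac{x-x_0}{\ell}-j+1\Big).\tag{4}$$
The perturbation is supported in $I$, and its $C^q$-norm is at most $C\lambda$. It changes $B$ by a bounded function. Hence it preserves (A1) and (A2), with the same $\Phi$, as well as (A4) and (A4').

The randomness in (4) only serves to say "almost every model". Once $\zeta$ is drawn, $b^\zeta$ is fixed and known, and (A3) refers to its invariant densities.

**Theorem 3.** *Assume (A1)-(A3). There is $c_0>0$, depending only on $q$ and $\tau$, such that for almost every $\zeta$ the model with drift $b^\zeta$ is $(k,k)$-stable with $k(L)=\lfloor c_0L/\log L\rfloor$. The corresponding estimator (2) does not depend on $\beta$ or $R$. For all $\beta$ and $R$, and $N$ large enough, it satisfies*
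$$\sup_{f\in\mathcal D}\mathbb E\|\widehat f-f\|^2\le C\Big(\frac{\log\log N}{\log N}\Big)^{2\beta_*}.$$

This rate should be compared with what the whole trajectories allow.

**Proposition 4.** *Assume (A1)-(A3) and let $N$ be large enough.*

*(i) Under (A4), for every $\varepsilon\in(0,1)$ there is $c>0$ such that $\mathcal R_N(T)\ge c(\log\log N/\log N)^{2\beta_*}$ for $0\le T\le(\log N)^{1-\varepsilon}$.*

*(ii) Under (A4'), for every fixed $T\ge0$ there is $c>0$ such that $\mathcal R_N(T)\ge c(\log N)^{-2\beta_*}$.*

Since $\mathcal R_N(T)\le\mathcal R_N(0)$, the two results combine as follows.

**Corollary 5.** *Assume (A1)-(A4) and let $\varepsilon\in(0,1)$. For almost every $\zeta$, the model with drift $b^\zeta$ satisfies, uniformly in $0\le T\le(\log N)^{1-\varepsilon}$,*
$$\mathcal R_N(0)\asymp\mathcal R_N(T)\asymp\Big(\frac{\log\log N}{\log N}\Big)^{2\beta_*}.$$

### 3.3. Key examples continued

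**Example [1] (continued).** The polynomial $P(z)=\sigma^2z_1^2/4+z_2$ vanishes on the parabola $B$. Let $\eta\ne0$ be smooth, with compact support in $\{f_0>0\}$. For small $\delta$, the density $f_0+\delta M\,P(-\partial)\eta$ belongs to $\mathcal D$ and gives $\gamma_j$ the same law as $f_0$. This is the classical non-identifiability of normal mixtures, and $\mathcal R_N(0)$ does not tend to $0$.

After almost every perturbation (4), however small, Theorem 3 and Proposition 4(ii) give, for fixed $T$,
$$c(\log N)^{-2\beta_*}\le\mathcal R_N(T)\le\mathcal R_N(0)\le C(\log N)^{-2\beta_*}(\log\log N)^{2\beta_*}.$$

**Example [2] (continued).** Since $b_1=1$, the upper bound of Theorem 3 holds for perturbations on any compact interval of $(0,\infty)$.

## 4. Rates of convergence for smooth drifts

Theorem 3 allows any finite smoothness $q$. The transition to slower rates takes place among infinitely differentiable drifts.

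**Definition 6.** *Let $s\ge1$. A model satisfying (A1)-(A4) is of order $s$ if $B((l,r))\subset\psi([0,1])$ for a map $\psi:[0,1]\to\mathbb R^2$ such that, for some $A\ge1$,*
$$\|\psi^{(j)}\|_\infty\le A^j(j!)^s\quad\text{for all }j\ge1.$$

Order $1$ corresponds to analytic curves. Example [3] is of order $s$ when its function $\psi$ satisfies such bounds.

**Theorem 7.** *Every model of order $s\ge1$ satisfies $\mathcal R_N(0)\ge c(\log N)^{-s\bar\beta}$ for $N$ large enough.*

Together with Proposition 4(i), this bounds the exponent of $1/\log N$ by $\min(s\bar\beta,2\beta_*)$. The bound is sharp.

**Theorem 8.** *For every $s>1$ and every $\beta$, there is a model of order $s$, of the form given in Example [3], such that*
$$\lim_{N\to\infty}\frac{\log\mathcal R_N(0)}{\log\log N}=-\min(s\bar\beta,\,2\beta_*).$$

The critical order is therefore
$$s^*=\frac{2\beta_*}{\bar\beta}=1+\frac{\min(\beta_1,\beta_2)}{\max(\beta_1,\beta_2)}\in(1,2].$$
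For $s<s^*$, every model of order $s$ loses a power of $\log N$ with respect to the rate of Corollary 5. For $s\ge s^*$, some model of order $s$ attains its exponent.

Here is the reason. At precision $1/N$, a function on a curve of order $s$ has about $(\log N)^s$ degrees of freedom. Resolving frequencies up to $(k_1,k_2)$ requires $k_1k_2$ of them, which explains the harmonic mean. In addition, neither $k_i$ can exceed the order $\log N$, whatever the curve.

## 5. Concluding remarks

For a typical drift of finite smoothness satisfying (A4), one observation per subject gives the same minimax rate as a trajectory of fixed length. Very smooth drifts behave differently.

These results describe the information in the experiment and are not a practical recommendation. The rates are logarithmic, the estimator relies on exact knowledge of $b$, and the constants are not uniform over models. Theorem 8 is an existence statement for $s>1$. We do not know whether its exponent is typical among models of order $s$. We have not treated more than two random effects.

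## 6. Proofs

### 6.1. An additional result and its proof

Let $\mathcal K'$ be a compact rectangle on which $f_0>0$. Fix a non-zero $\eta\in C_c^\infty((0,1))$ with $0\le\eta\le1$. Cut $\mathcal K'$ into $k_1\times k_2$ equal cells, and let $\mathcal G$ be the span of the copies of $\eta\otimes\eta$ rescaled to these cells.

**Lemma 9.** *Given at most $k_1k_2/2-1$ real linear forms on $\mathcal G$, there is $g\in\mathcal G$ annihilated by all of them, with $\|g\|_\infty\le1$, such that*
$$f_1:=f_0+\delta Mg\in\mathcal D,\qquad\|f_1-f_0\|^2\ge c\delta^2,\qquad\text{where }\delta=c\min_ik_i^{-\beta_i}.$$
*If the laws of the data of one subject under $f_0$ and $f_1$ are at $L^1$-distance at most $1/N$, the minimax risk is at least $c\delta^2$.*

*Proof.* Add the constraint $\int Mg=0$. The admissible coefficient vectors form a subspace of dimension at least $k_1k_2/2$. Take an extreme point of its intersection with the cube $[-1,1]^{k_1k_2}$. At least $k_1k_2/2$ of its coordinates equal $\pm1$, so the corresponding $g$ has $\|Mg\|\ge c$.

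For each fixed $m$ we have $\|\partial_i^m(Mg)\|\le Ck_i^m$. Hence the increment of $\partial_i^{m_i}(Mg)$ in the direction $ye_i$ has norm at most
$$Ck_i^{m_i}\min(1,k_i|y|)\le Ck_i^{\beta_i}|y|^{\beta_i-m_i}.$$
If the constant in $\delta$ is small enough, then $\delta Mg\in\mathcal N(\beta,R/2)$ and $f_1\ge0$. Finally, the two laws of the $N$-sample are at total variation distance at most $1/2$, and the two-point bound applies (Tsybakov, 2009, Chapter 2). □

### 6.2. Proof of Proposition 2

Let $L=\frac19\log N$ and write $F_f,H_f$ for $\mu(d\varphi)=f(\varphi)d\varphi$. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), we have $\|\widehat H_N-H_f\|_\infty\le N^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt N}$. In that case $\|H_{\widehat\mu}-H_f\|_\infty\le3N^{-1/4}$.

The function $F=(F_{\widehat\mu}-F_f)/(2\max_{\mathcal K}M^{-1})$ belongs to $\mathcal E$. Thus $F\circ B$ is bounded and Lipschitz on $I$, with deterministic constants. Let $v=\sup_I|F\circ B|$. On some subinterval of length $cv$, the function $F\circ B$ has constant sign and modulus at least $v/2$. Integrating $F\circ B/\sigma^2$ over this subinterval gives $cv^2\le N^{-1/4}$. Hence $v\le e^{-L}$ for large $N$.

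Stability and Plancherel's formula now give, for every $A$ and large $N$,
$$\mathbb E\|\widehat f-f\|^2\le CL^2\big(L^{-2A}+e^{-2\sqrt N}\big)+C\sum_{i=1}^2\int_{|\xi_i|>k_i}|F_f(\mathrm i\xi)|^2d\xi .$$

It remains to bound the tails. Let $f^*$ be the Fourier transform of $f$. The Nikolskii condition with $y=1/k$ gives $\int_{k<|\xi_i|\le2k}|f^*|^2\le Ck^{-2\beta_i}$. Summing over dyadic $k$ gives the same bound on $\{|\xi_i|>k\}$. Since $|f^*|\le1$, it also gives $\|f^*\|\le C$.

Now $F_f(\mathrm i\,\cdot)$ is the Fourier transform of $wf$, where $w\in C_c^\infty$ equals $1/M$ on $\mathcal K$. By Young's inequality, its $L^2$-norm on $\{|\xi_i|>k\}$ is at most
$$C\|w^*\|_1\,\|f^*\mathbf 1_{|\xi_i|>k/2}\|+C\|w^*\mathbf 1_{|\xi_i|>k/2}\|_1\,\|f^*\|\le Ck^{-\beta_i}.$$
Since $k_i\le L$, a large enough $A$ concludes the proof. □

### 6.3. Proof of Theorem 3

Write $B^\zeta=(B_1,B_2^\zeta)$ for the curve of the perturbed model. Let $\rho\ge1$ be a deterministic bound for its coordinates on $I$. Set $\|F\|_t=\sup_{|z_1|,|z_2|\le t}|F(z)|$. Throughout the proof, $k$ is a large integer.

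• *Two consequences of the growth bound.* Fix $A\ge1$ and $a>0$. The following holds for large $k$.

> (∗) Let $G$ be entire, with $|G(z)|\le e^{\tau(\rho+|z|)}$. Suppose that $|G|\le k^{-2(a+1)Ak}$ at $\lceil2Ak\rceil$ points of $[-\rho,\rho]$ whose mutual distances are at least $k^{-a}$. Then $|G|\le k^{-Ak}$ on $\{|z|\le\rho\}$.

Indeed, in Property 10 with outer radius $k$, both terms are at most $k^{-2Ak}e^{O(k)}$.

Next, let $A_0=13\tau$ and $\mathcal E_k=\{F\in\mathcal E:\|F\|_\rho>k^{-A_0k}\}$. For $F\in\mathcal E\setminus\mathcal E_k$, Property 11 with radii $1,k,ek$ and (3) give
$$\log\|F\|_k\le-\frac{A_0k\log k}{1+\log k}+2e\tau k\le-k.\tag{5}$$
We show that, almost surely, no function of $\mathcal E_k$ is very small on the curve.

• *Study of one function.* Fix $F\in\mathcal E_k$. Choose $n$ with $k^4\le2^n<2k^4$, and set $x_j=x_0+j\ell2^{-n}$ and $u_j=B_1(x_j)$ for $1\le j\le2^n$. Since $b_1$ does not vanish on $I$, the $u_j$'s are at mutual distances at least $k^{-5}$. Let $A_1=12A_0$, and call $j$ *good* if
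$$\sup_{|y|\le\rho}|F(u_j,y)|>k^{-A_1k}.$$
Suppose that $\lceil2A_0k\rceil$ indices were not good. Then (∗) with $a=5$, applied to each $F(\cdot,y)$, would give $\|F\|_\rho\le k^{-A_0k}$, a contradiction. So at least $k^4/2$ indices are good.

Let $a=4q+10$ and $A_2=2(a+1)A_1$. For a good $j$, set
$$S_j=\{y\in[-\rho,\rho]:|F(u_j,y)|\le k^{-A_2k}\}.$$
By (∗), this set cannot contain $\lceil2A_1k\rceil$ points at mutual distances at least $k^{-a}$. Its Lebesgue measure is therefore at most $Ck^{1-a}$.

By (4), $B_2^\zeta(x_j)$ is the sum of $c_{n,j}\zeta_{n,j}$ and of a function of the variables $\zeta_{n',i}$, $n'\ne n$, and $\zeta_{n,i}$, $i<j$. The coefficient is deterministic, and
$$c_{n,j}\ge c2^{-n(q+2)}\ge ck^{-4q-8}.$$
Given these other variables, the event $\{B_2^\zeta(x_j)\in S_j\}$ thus has probability at most $C/k\le1/2$. Successive conditioning yields
$$\mathbb P\Big(\sup_I|F\circ B^\zeta|\le k^{-A_2k}\Big)\le2^{-k^4/2}.\tag{6}$$

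• *Uniformity in $F$.* The coefficient of $z_1^iz_2^j$ in the Taylor series of $F\in\mathcal E$ is at most $\tau^{i+j}/(i!j!)$ in modulus. Truncation at total degree $\lceil3A_2k\rceil$ therefore changes $F$ by at most $k^{-2A_2k}$ in the norm $\|\cdot\|_\rho$. There remain $O(k^2)$ coefficients, and it suffices to discretize each of them with $k^{O(k)}$ values. Hence $\mathcal E_k$ contains a $\frac12k^{-A_2k}$-net with at most $\exp(Ck^3\log k)$ elements.

Apply (6) to the elements of this net. By the Borel-Cantelli lemma, almost surely, for all large $k$,
$$\sup_I|F\circ B^\zeta|>\tfrac12k^{-A_2k}\qquad\text{for all }F\in\mathcal E_k.$$
Take $k=\lfloor L/(2A_2\log L)\rfloor$. The right-hand side then exceeds $e^{-L}$. So any $F\in\mathcal E$ with $\sup_I|F\circ B^\zeta|\le e^{-L}$ lies outside $\mathcal E_k$, and satisfies (5). This proves stability with $c_0=1/(2A_2)$. The risk bound follows from Proposition 2. □

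### 6.4. Proof of Proposition 4

By symmetry, assume $\beta_*=\beta_1$. Let $P_\varphi$ be the law of the stationary path on $[0,T]$ with effect $\varphi$. Set
$$U=\int_0^T\frac{b}{\sigma^2}(X(t))\,dX(t),\qquad V=\int_0^T\frac{b\,{}^tb}{\sigma^2}(X(t))\,dt,$$
$$\Lambda(z)=\exp\Big(z\cdot\big(B(X(0))+U\big)-\tfrac12\,{}^tzVz\Big),\qquad z\in\mathbb C^2.$$
By Girsanov's formula and (A3), there is a $\sigma$-finite measure $Q$ such that $M(\varphi)\,dP_\varphi=\Lambda(\varphi)\,dQ$ for all $\varphi$ satisfying (A2). For such $\varphi$ and $\theta\in\mathbb R^2$,
$$\int|\Lambda(\varphi+\mathrm i\theta)|\,dQ=M(\varphi)\,\mathbb E_\varphi\exp({}^t\theta V\theta/2).\tag{7}$$

Apply Lemma 9 with $k_1=2p+2$, $k_2=1$ and the $p$ forms $g\mapsto\int\varphi_1^jg$, $0\le j<p$. Since $k_2=1$, the function $g$ is a product. Thus $\int\varphi_1^jg(\varphi)\,d\varphi_1=0$ for every $\varphi_2$.

The two laws of a path differ by $\delta\big(\int\Lambda(\varphi)g(\varphi)d\varphi\big)Q$. Let $[a-h,a+h]$ be the first side of $\mathcal K'$. We may subtract from $\Lambda$ its Taylor polynomial of degree $p-1$ in $\varphi_1$ at $a$. For $\rho\ge2h$, Cauchy's formula for the remainder bounds the $L^1$-distance by
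$$C\Big(\frac h\rho\Big)^p\ \sup_{\varphi_2}\ \sup_{|z_1-a|=\rho}\int|\Lambda(z_1,\varphi_2)|\,dQ,\tag{8}$$
where $\varphi_2$ runs over the second side of $\mathcal K'$.

(i) Under (A4) and by (7), the supremum in (8) is at most $C\exp(C\rho+CT\rho^2)$. Take
$$p=\Big\lceil\frac{10\log N}{\varepsilon\log\log N}\Big\rceil,\qquad\rho=p^{\varepsilon/4}.$$
Then $\rho+T\rho^2=o(p)$, and (8) is at most $\exp(-\frac\varepsilon4p\log p+Cp)\le1/N$.

(ii) By Jensen's inequality and stationarity,
$$\mathbb E_\varphi e^{\rho^2V_{11}/2}\le\int\exp\big(\rho^2Tb_1^2/(2\sigma^2)\big)\pi_\varphi .$$
Choose $\rho$ small and fixed, and $\mathcal K'$ so small that $h\le e^{-2}\rho$. Under (A4'), the supremum in (8) is bounded. With $p=\lceil\log N\rceil$, (8) is at most $CN^{-2}$.

In both cases Lemma 9 gives the lower bound $cp^{-2\beta_1}$. □

### 6.5. Proof of Theorem 7

Let $p=\lceil2\log N\rceil$. For $g\in\mathcal G$ with $\|g\|_\infty\le1$, set $F(z)=\int e^{z\cdot\varphi}g(\varphi)d\varphi$. It is bounded by a constant $C$ on the complex neighbourhood of radius $1$ of $\psi([0,1])$.

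For $1\le j\le p$ we have $\|\psi^{(j)}\|_\infty/j!\le(Ap^{s-1})^j$. Fix $u\in[0,1]$. The Taylor polynomial of degree $p$ of $\psi$ at $u$ maps the complex disc of centre $u$ and radius $1/(2Ap^{s-1})$ into that neighbourhood. Replacing $\psi$ by this polynomial does not change the $p$-th derivative of $F\circ\psi$ at $u$. Cauchy's inequality then gives
$$\|(F\circ\psi)^{(p)}\|_\infty/p!\le C(2Ap^{s-1})^p .$$

Let $n=\lceil2eAp^{s-1}\rceil$. We require that $F\circ\psi$ and its first $p-1$ derivatives vanish at $0,1/n,\dots,1$. These are $p(n+1)\le Cp^s$ linear conditions on $g$. By Taylor's formula, they imply $\|F\circ\psi\|_\infty\le Ce^{-p}$.

For $C'$ large, take $k_i=\lceil(C'p^s)^{\bar\beta/(2\beta_i)}\rceil$. Then $k_1k_2\ge C'p^s$, so Lemma 9 applies, with $\delta^2\ge cp^{-s\bar\beta}$. The two densities of $\gamma_j$ differ by $\delta F(B(x))/\sigma^2(x)$. The $L^1$-norm of this function is at most $Ce^{-p}\int_l^r\sigma^{-2}\le1/N$. □

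### 6.6. Proof of Theorem 8

The lower bound follows from Theorem 7 and Proposition 4(i). For the upper bound we may assume $\beta_1\ge\beta_2$. We first fix $0<\alpha<\min(s\bar\beta,2\beta_*)$ and construct a model with $\mathcal R_N(0)\le C(\log N)^{-\alpha}$.

At precision $e^{-L}$, the curve will contain short arcs of $n$ translates of the curve $y=x^m$. On each complex line $\{y=\text{const}\}$, these translates provide $mn$ approximate zeros of $F$. The translations are arranged as a Cantor set. This makes them compatible with the Gevrey bounds and still far enough apart for interpolation.

• *Choice of the exponents.* Let $\kappa_i=\alpha/(2\beta_i)$, $i=1,2$. Then $\kappa_1\le\kappa_2<1$ and $\kappa_1+\kappa_2<s$. There are $\kappa_3,\kappa_4>0$ such that
$$\kappa_4<s-1,\qquad\kappa_1<\kappa_3+\kappa_4,\qquad\max(\kappa_2,\kappa_3+\kappa_4)<1-\kappa_3.$$
To find them, start from $\kappa_3<1-\kappa_2$ and $\kappa_4<s-1$ with sum larger than $\kappa_1$. If necessary, shrink both until the sum is close enough to $\kappa_1$.

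Since $\kappa_4<\min(1,s-1)$, we can choose $s'\in(1,s)$ close to $1$ and $t\in(0,1/2)$ close to $1/2$ such that
$$\varrho:=\max\Big(1,\frac{\log_2(1/t)}{s-s'}\Big)\quad\text{satisfies}\quad\kappa_4\varrho<1.$$
Finally, choose $\delta>0$ such that
$$\kappa_4\varrho+4\delta<1,\qquad\max(\kappa_2,\kappa_3+\kappa_4)<1-\kappa_3-\delta.$$

For a large integer $v$, set $L=2^v$ and
$$k_1=L^{\kappa_1},\quad k_2=L^{\kappa_2},\quad m=\lceil L^{\kappa_3}\rceil,\quad n=2^d\in[L^{\kappa_4},2L^{\kappa_4}),\quad p=\lfloor L^{1-\delta}\rfloor .$$
As $v\to\infty$, we have
$$k_1=o(mn),\qquad k_2+mn\log L=o(p/m).\tag{9}$$

• *Construction of the curve.* Let $I_v=[u_v,u_v+v^{-2}]$, $v\ge v_0$, be consecutive intervals in $[0,1]$. Let $J_\emptyset$ be the middle half of $I_v$. Inside each interval $J_\omega$, where $\omega$ is a binary word, place two intervals $J_{\omega0},J_{\omega1}$ of length $t|J_\omega|$, leaving three equal gaps.

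Let $\chi_\omega$ be supported in the interior of $J_\omega$, equal to $0$ on $J_{\omega0}$ and to $1$ on $J_{\omega1}$. Let $\widetilde\chi_v$ be supported in the interior of $I_v$ and equal to $1$ on $J_\emptyset$. We take them to be rescalings of two fixed functions of Gevrey order $s'$ (Property 12). Set $\epsilon_j=\exp(-L^\delta2^{j\varrho})$ and
$$\Theta_v=\sum_{j=1}^d\epsilon_j\sum_{|\omega|=j-1}\chi_\omega,\qquad\Xi_v(u)=\widetilde\chi_v(u)(u-u_v)^m .$$

We bound their norms $[h]_s:=\sup_{j\ge0}\|h^{(j)}\|_\infty/(j!)^s$. For $|\omega|=j-1$, the functions $\chi_\omega$ have disjoint supports, and $|J_\omega|^{-1/(s-s')}\le Cv^C2^{j\varrho}$. Property 12 gives
$$[\Theta_v]_s\le C\sum_{j=1}^d\exp\big(-(L^\delta-Cv^C)2^{j\varrho}\big).$$
By Cauchy's inequality, the $j$-th derivative of $x^m$ is at most $2^{-m}4^jj!$ for $|x|\le1/4$. Leibniz's formula then gives $\|\Xi_v^{(j)}\|_\infty\le C2^{-m}(Cv^2)^j(j!)^{s'}$, whence $[\Xi_v]_s\le C2^{-m}\exp(Cv^C)$. Both norms are at most $2^{-v}$ if $v_0$ is large. Therefore
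$$\psi(u)=\Big(u+\sum_{v\ge v_0}\Theta_v(u),\ \sum_{v\ge v_0}\Xi_v(u)\Big)$$
defines, through Example [3], a model of order $s$.

For $|\omega|=d$, put $\theta_\omega=\sum_j\omega_j\epsilon_j$. Then $|J_\omega|\ge L^{-C}$, and
$$\psi(u)=\big(u+\theta_\omega,\ (u-u_v)^m\big)\quad\text{for }u\in J_\omega.\tag{10}$$
The $n$ numbers $\theta_\omega$ lie in $[0,1/(12m)]$. If $\omega'$ first differs from $\omega$ at position $j$, then $|\theta_\omega-\theta_{\omega'}|\ge\epsilon_j/2$. There are $2^{d-j}$ such words. Hence
$$\log\prod_{\omega'\ne\omega}|\theta_\omega-\theta_{\omega'}|^{-1}\le\sum_{j=1}^d2^{d-j}\big(L^\delta2^{j\varrho}+1\big)\le dL^\delta n^\varrho+n\le L^{1-2\delta}.\tag{11}$$

Now let $F\in\mathcal E$ satisfy $|F\circ\psi|\le e^{-L}$ on $[0,1]$, with $v$ large. We propagate this smallness in three steps.

• *Along each arc.* By (3), the function $G_\omega(x)=F(u_v+x+\theta_\omega,x^m)$ is bounded by $C$ for $|x|\le1$. By (10), it is at most $e^{-L}$ in modulus at $p$ points of $[0,1/8]$ whose mutual distances are at least $L^{-C}$. Property 10 gives
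$$|G_\omega(x)|\le pL^{Cp}e^{-L}+C(2/7)^p\le e^{-p}\qquad\text{for }|x|\le1/8.$$

• *Across the arcs.* Enumerate the $\theta_\omega$'s as $\theta_1,\dots,\theta_n$. For $h\le n$, let $D_h(x)$ be the divided difference of $\theta\mapsto F(u_v+x+\theta,x^m)$ at $\theta_1,\dots,\theta_h$. It is an entire function of $x$.

All distances between the nodes are at most $1$, so the bound (11) also holds for subproducts. The explicit formula for divided differences gives
$$|D_h(x)|\le n\exp(L^{1-2\delta}-p)\le e^{-p/2}\qquad\text{for }|x|\le1/8.$$
On the other hand,
$$D_h(x)=\frac1{2\pi\mathrm i}\oint_{|\theta|=2}\frac{F(u_v+x+\theta,x^m)}{\prod_{j\le h}(\theta-\theta_j)}\,d\theta .$$
This shows that $|D_h(x)|\le Ce^{3\tau k_2}$ for $|x|\le(ek_2)^{1/m}$, a radius which is at most $2$.

Apply Property 11 with radii $1/8$, $k_2^{1/m}$ and $(ek_2)^{1/m}$. The weight of the inner circle is at least $1/(m\log16)\ge1/(3m)$. By (9),
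$$|D_h(x)|\le Ce^{3\tau k_2-p/(6m)}\le e^{-p/(7m)}\qquad\text{for }|x|\le k_2^{1/m}.\tag{12}$$

• *On a line.* Fix $\xi_2$ with $e^{-m}\le|\xi_2|\le k_2$, and set $G(z)=F(z,\mathrm i\xi_2)$. By (3), $|G(z)|\le e^{\tau|z|}$. The roots $x_1,\dots,x_m$ of $x^m=\mathrm i\xi_2$ have modulus in $[1/e,k_2^{1/m}]$. Their mutual distances are at least $1/m$. Set
$$\Pi(z)=\prod_{a=1}^m\prod_{h=1}^n(z-u_v-x_a-\theta_h).$$

Let $\mathcal C_a$ be the circle with centre $u_v+x_a$ and radius $1/(3m)$. It encloses exactly the $n$ zeros of $\Pi$ with index $a$. It stays at distance at least $1/(4m)$ from all the zeros, and lies in $\{|z|\le4\}$.

Let $Q_a$ be the polynomial of degree less than $n$ interpolating $G$ at the enclosed zeros. Its coefficients in Newton's form are the numbers $D_h(x_a)$. By (12), $|Q_a|\le ne^{-p/(7m)}$ on $\mathcal C_a$. Moreover, $(G-Q_a)/\Pi$ is holomorphic inside $\mathcal C_a$. For $|z|=k_1$, the residue theorem therefore gives
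$$\frac{G(z)}{\Pi(z)}=\frac1{2\pi\mathrm i}\oint_{|w|=mn}\frac{G(w)\,dw}{\Pi(w)(w-z)}-\sum_{a=1}^m\frac1{2\pi\mathrm i}\oint_{\mathcal C_a}\frac{Q_a(w)\,dw}{\Pi(w)(w-z)}.$$
We have $|\Pi(z)|\le(2k_1)^{mn}$, while $|\Pi|\ge(mn/2)^{mn}$ on the large circle and $|\Pi|\ge(4m)^{-mn}$ on each $\mathcal C_a$. Using (9), we get
$$|G(z)|\le2\Big(\frac{4e^\tau k_1}{mn}\Big)^{mn}+mn\,(8mk_1)^{mn}e^{-p/(7m)}\le e^{-mn}.$$
By the maximum principle, this bound holds for all $|z|\le k_1$.

The map $\xi_2\mapsto F(\mathrm i\xi_1,\mathrm i\xi_2)$ is $\tau$-Lipschitz, which covers the values $|\xi_2|<e^{-m}$. Thus
$$|F(\mathrm i\xi)|\le Ce^{-m}\qquad\text{for }|\xi_1|\le k_1,\ |\xi_2|\le k_2 .$$

• *Conclusion.* For an arbitrary large $L$, apply the above with the largest power of $2$ not exceeding $L$. The model is stable with $I=[0,\tan1]$ and $k_i(L)=(L/2)^{\kappa_i}$. Proposition 2 gives $\mathcal R_N(0)\le C(\log N)^{-\alpha}$.

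Finally, let $\alpha_j$ increase to $\min(s\bar\beta,2\beta_*)$. By taking $v_0$ large, the construction for $\alpha_j$ can be placed inside $(2^{-j},2^{1-j})$, with total $[\cdot]_s$-norm at most $2^{-j}$. Add all these perturbations to $u\mapsto(u,0)$. We obtain a single model of order $s$ in which (10) holds for every construction. It satisfies $\mathcal R_N(0)=O((\log N)^{-\alpha_j})$ for every $j$. □

## Appendix

### Useful results of analysis

**Property 10.** *Let $G$ be holomorphic on $\{|z|\le\rho_1\}$ and bounded there by $S$. Let $z_1,\dots,z_n$ lie in $\{|z|\le\rho_0\}$, with mutual distances at least $\Delta$, and assume $\rho_1\ge2\rho_0$. Then, for $|z|\le\rho_0$,*
$$|G(z)|\le n\Big(\frac{2\rho_0}{\Delta}\Big)^{n-1}\max_j|G(z_j)|+2S\Big(\frac{2\rho_0}{\rho_1-\rho_0}\Big)^n .$$

The first term bounds the Lagrange interpolation polynomial. The second bounds Hermite's remainder $\frac1{2\pi\mathrm i}\oint_{|w|=\rho_1}\frac{G(w)}{w-z}\prod_j\frac{z-z_j}{w-z_j}\,dw$.

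**Property 11** (Hadamard's three circles theorem). *If $G$ is entire, then $\log\sup_{|z|\le t}|G(z)|$ is a convex function of $\log t$. The same holds for $\log\|F\|_t$ if $F$ is entire on $\mathbb C^2$.*

The second statement follows from the first by restriction to complex lines through the origin.

**Property 12.** *Let $1<s'<s$. For any compact subset of an open interval, there is a smooth function $\chi$, supported in the interval and equal to $1$ on the subset, with $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{s'}$ for all $j$. Its rescaling by a factor $w\le1$ satisfies*
$$[\chi(\cdot/w)]_s\le C\exp\big(Cw^{-1/(s-s')}\big).$$

For the existence, see Hörmander (1990, Sections 1.3 and 1.4). The bound follows from $x^j/(j!)^{a}\le\exp(ax^{1/a})$ with $a=s-s'$.
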